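# A Square-Root Law for Simulator-Based Control Variates in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-wise control variates (CVs) can remove much of the variance of a policy gradient estimate without adding bias, provided that a critic is available. We ask how much of this gain survives when the critic must be computed from finitely many rollouts of an imperfect simulator, and we answer up to universal constants. With horizon $h$, $n$ real trajectories and $m$ simulated rollouts per real trajectory, the minimax mean squared error over all estimators, biased or not, is of order
$$\frac{h^3}{n}\min\Big\{1,\ \nu+\frac1m+D\min\Big(\frac1{\sqrt m},\frac hm\Big)\Big\}$$
once $n\ge1/\nu$. Here $D$ bounds the effort needed to steer the simulator along a real trajectory, and $\nu\le\min(1,D)$ bounds the normalized variance obtained with the simulator's exact critic. So for $D\ge1$ simulation starts to help at $m\approx D^2$, and the error it adds then decays only as $m^{-1/2}$ until $m\approx h^2$. The rate is attained by a new estimator, SteerCV, which is exactly unbiased for every real system and every simulator.

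**Keywords:** Reinforcement Learning, Policy Gradient, Control Variate, Simulation

## 1 Introduction

Policy gradient methods [1] improve a policy using Monte Carlo estimates of the gradient. The variance of these estimates governs how many trajectories the methods need. With horizon $h$ and bounded costs, it can be of order $h^3$.

Control variates (CVs) reduce this variance without bias. Pankov [2] and Cheng, Yan and Boots [3] showed that one critic can be used against the action noise along an entire trajectory; the latter call the construction TrajCV. Huang and Jiang [4] added a term for the gradient of the critic, and showed that with an exact critic the result attains the Cramér–Rao bound in tree-structured problems. Kallus and Uehara [5] found the efficiency bound for general Markov problems. These results take the critic as given, or assume that it converges at a suitable rate.

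Often the critic comes from an imperfect simulator. Cheng et al. [3, Section 4.3] describe two orderings in the law of total variance, which give two ways of using one. The natural ordering restarts the simulator from every real state, which is expensive. The other ordering replays the real action noise in the simulator. This is cheap, and it underlies multi-fidelity policy gradients [6, 7], but it loses its effect when the two trajectories drift apart. Cheng et al. noted that the better choice may depend on the accuracy of the simulator and on the computation available, and left the trade-off open.

In this paper we settle the trade-off in the minimax sense, comparing all estimators and not only all orderings. We measure the inaccuracy of the simulator by a *mismatch* $D\le h$. For a stabilizable simulator with per-step error $\varepsilon$, it is $O(h\varepsilon^2)$, even if the closed loop is unstable. Our estimator, SteerCV, steers the simulator along the real trajectory and corrects for the steering with likelihood ratios, which it restarts about $\sqrt m$ times (Theorem 1). We then prove that no estimator does better, even if it is biased and queries the simulator adaptively at arbitrary states (Theorem 2).

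The closest work on simulator-based CVs analyzes particular estimators. Liu et al. [6, 7] study replay and optimize its division of the budget for a given correlation. Hemo et al. [8] study temporal-difference updates.

Several of our ingredients come from other fields. Steering one path toward another and correcting by a change of measure is used by Fang and Giles [9] in multilevel Monte Carlo, with one weight for the whole path. Computing a Doob martingale by nested simulation goes back at least to Andersen and Broadie [10]. Our exponent is the one found when estimating quadratic covariation from noisy observations [11, 12], and that analogy guided both proofs. Lemma 1 is a crude discrete version of the taut-string estimate of Lifshits and Setterqvist [13].

## 2 Problem Setup and Background

We use the notation of [3]. A Markov decision process has horizon $h$, a known cost $c$ with values in $[0,1]$, and unknown start distribution and dynamics $d$. Time is part of the state, and a colon in a subscript denotes a sum. The policy is written $A_t=\omega(S_t,R_t)$, where the noise $R_t\sim p_R$ is observed and independent of the past.

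Let $C_t=c(S_t,A_t)$, $N_t=\nabla\log\pi_{S_t}(A_t)$ and $M_t=N_{1:t}$. The policy gradient is
$$\nabla J=\mathbb E[G],\qquad G:=\sum_{t=1}^hN_tC_{t:h}=\sum_{t=1}^hM_tC_t .$$
At every state the score has mean zero, and we assume it is scaled so that $\mathbb E[|N_t|^4\mid S_t=s]\le1$. Then $\mathbb E|G|^2\le h^3$.

We write $\mathbb V[U]=\mathbb E|U-\mathbb EU|^2$. The symbol $\mathbb E_t$ denotes expectation given $\mathcal F_t=\sigma(S_1,R_1,\dots,R_{t-1},S_t)$, and $\mathbb E_r$ denotes integration over $r\sim p_R$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.1 The Simulator

The simulator is a black box that returns a next state for any state and action. We write one closed-loop step as $F(s,r)$. For a deterministic model $\hat d$, this is $F(s,r)=\hat d(s,\omega(s,r))$. For a stochastic model, we append its seed to $r$.

A rollout takes at most $h$ calls. We count only real trajectories and simulator calls. Integrating or sampling known functions of $r$ is free.

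### 2.2 Trajectory-wise Control Variates with a Simulated Critic

A *hybrid* trajectory copies the real steps $1,\dots,t-1$ and then continues in the simulator from a state $x$, with fresh noise. The mean of $G$ on this hybrid is
$$y_t(x)=\sum_{k<t}M_kC_k+M_{t-1}\hat v(x)+\nabla\hat v(x),$$
where $\hat v$ is the value function of the simulator, equal to zero at time $h+1$.

Fix a start state $X_1$, and let $X_{t+1}$ be a prediction of $S_{t+1}$ that depends only on $\mathcal F_t$ and $R_t$. Put
$$Y_t=y_t(X_t),\qquad I_t=Y_{t+1}-\mathbb E_tY_{t+1},\qquad \Delta_t=\mathbb E_tY_{t+1}-Y_t .$$
Since $Y_{h+1}=G$, the *ideal estimator*
$$G^\circ:=G-I_{1:h}=Y_1+\Delta_{1:h}\tag{1}$$
is unbiased for all real dynamics. When $X_{t+1}=\hat d(S_t,A_t)$, it is TrajCV with the critic $c+\hat v\circ\hat d$, together with the gradient term of [4]. It cannot be evaluated exactly, because $\hat v$ is available only through rollouts.

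## 3 Why We Need to Steer the Simulator

The direct implementation of (1) estimates each $\Delta_t=y_t(S_t)-y_t(X_t)$ from about $m/h$ rollouts. Each rollout can have variance of order $h^3$, so the added variance can be of order $h^3\cdot h^2/m$. Sharing noise between the two rollouts need not help, because an unstable system separates them even when $S_t$ is close to $X_t$. To benefit from that closeness, we let the next noise variable absorb the discrepancy.

A **steering rule** generates the predictions $X_t$. At each step it makes one of two $\mathcal F_t$-measurable choices.

- **Reset.** Set $X_{t+1}=F(S_t,R_t)$ and $\varepsilon_t=1$.
- **Steer.** Choose explicit functions $\Phi_t$ and $\ell_t\ge0$ such that $\mathbb E_r[\ell_t(r)\varphi(\Phi_t(r))]=\mathbb E_r[\varphi(r)]$ for all integrable $\varphi$. Set $X_{t+1}=F(X_t,\Phi_t(R_t))$.

For standard Gaussian noise, one can take a shift $\Phi_t(r)=r+u_t$ with $\ell_t(r)=\exp(-u_t^\top r-|u_t|^2/2)$. The rule may use two simulator calls per step to make its choice.

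At a steered step, let $(N,c)$ be the score and cost at state $S_t$ with noise $r$. Let $(N',c')$ be those at state $X_t$ with noise $\Phi_t(r)$. Define
$$z_t=1-\ell_t,\qquad \kappa_t(r)=|N-N'|+(1+|N|)|c-c'|,\qquad \varepsilon_t=\max\big\{(\mathbb E_rz_t^2)^{1/2},\ \mathbb E_r[\ell_t\kappa_t]\big\}.$$
Steering is allowed only if $\varepsilon_t\le1$. We say that the **mismatch is at most $D$** if $\sum_t\varepsilon_t^2\le D$ almost surely on real trajectories. The mismatch thus adds up steering effort and tracking error.

Three examples show the range of this definition.

1. *Arbitrary simulators.* Resetting whenever $X_t\ne S_t$ gives $X_{t+1}=F(S_t,R_t)$. The mismatch is the number of wrong predictions, which is at most $h$.
2. *Fully actuated simulators.* Let $F(s,r)=f(s)+Br$ with $B$ invertible and a Gaussian policy. The shift $u_t=B^{-1}(f(S_t)-f(X_t))$ gives the same predictions, and hence the same $G^\circ$, without resets. Suppose that one-step prediction errors are at most $\varepsilon$, and that $f$, $c$, the policy mean and its parameter gradient are Lipschitz. Then $D=O(h\varepsilon^2)$ for small $\varepsilon$, with a constant depending on the system.
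3. *Stabilizable simulators.* Suppose instead that some shift $u=O(\|s-x\|)$ satisfies $\|F(x,r+u)-F(s,r)\|\le q\|x-s\|$ for all $r$, with $q<1$. Then $\|S_t-X_t\|\le\varepsilon/(1-q)$ if this holds initially, and again $D=O(h\varepsilon^2)$.

Steering gives a useful formula for $\Delta_t$. Fix $r$, and consider two hybrids that copy the real steps before $t$ and share one simulated continuation from $F(X_t,\Phi_t(r))$. At step $t$, the first uses $(S_t,r)$ and the second uses $(X_t,\Phi_t(r))$. Let $\Gamma_t(r)$ and $\Gamma'_t(r)$ be their values of $G$, and let $g_t(r)$ and $g_t'(r)$ be the means over the continuation. Then $Y_{t+1}=g_t(R_t)$ and $Y_t=\mathbb E_r[\ell_tg'_t]$. Hence
$$\Delta_t=\mathbb E_r[z_tg_t]+T_t,\qquad T_t:=\mathbb E_r[\ell_t(g_t-g'_t)].\tag{2}$$

**Proposition 1.** *If the mismatch is at most $D\le1/8$, then $\mathbb V[G^\circ]\le48Dh^3$.*

The variance of $G^\circ$ can be far smaller than this. The mismatch counts every model error, whereas (1) sees only those that change the value, and only the fluctuation of their sum. In particular, $G^\circ$ can be excellent when $D\gg1$. Our goal is to match it.

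## 4 Steered Control Variates

### 4.1 A Blocking Strategy

We first explain the idea heuristically, ignoring the tracking terms $T_t$. Cut the horizon into $k$ blocks, each with mismatch $D/k\le1$. On a block, let $Z=1-\prod_t\ell_t(R_t)$. Reweighting by $\prod_t\ell_t$ makes $Y$ a martingale. So
$$Z\,(Y_{\rm end}-Y_{\rm start})$$
has the same mean as the sum of the $\Delta_t$ in the block. This expression needs the critic at only two states, and its coefficient $Z$ has size $\sqrt{D/k}$.

There are two errors. Replacing the sums of $\Delta_t$ by these products adds variance of about $h^3D/k$. Estimating the products with $m$ rollouts adds about $h^3kD/m$, because the absolute coefficients sum to about $\sqrt{kD}$. The two balance at $k=\sqrt m$, where both equal $h^3D/\sqrt m$. The extremes $k=1$ and $k=h$ are weighted analogues of the two orderings in [3].

This argument ignores the possibility that large weights coincide with large moves of $Y$. The actual construction therefore clips the weights and ends blocks adaptively. It then estimates the clipped part separately, so that no bias appears.

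### 4.2 Design of SteerCV

Fix a tolerance $\alpha\in[0,1]$. A step is *light* if $\alpha>0$, the step is steered, and $\varepsilon_t\le\alpha$. Otherwise it is *heavy*. Let $[\cdot]_\alpha$ denote clipping to $[-\alpha,\alpha]$. Set $\bar z_t=[z_t]_\alpha-\mathbb E_r[z_t]_\alpha$ at light steps, and $\bar z_t=0$ at heavy steps.

**Blocks.** Scan the steps in order. Put $Z_t=0$ if $t$ opens a block and $Z_t=Z_{t-1}^+$ otherwise, where
$$Z_t^+=Z_t+(1-Z_t)\bar z_t(R_t).$$
A heavy step forms a block by itself. A light step $t$ joins the current block if all of the following hold, and opens a new block otherwise:

- the current block consists of light steps;
- $|Z_{t-1}^+|\le\alpha$;
- the sum of $\varepsilon_k^2$ over the block, including $k=t$, is at most $\alpha^2$.

Let block $j$ be $[\tau_j,\tau_{j+1})$, and let $Z^{(j)}$ be its last value of $Z^+$. Define
$$\bar G=Y_1+\sum_jZ^{(j)}(Y_{\tau_{j+1}}-Y_{\tau_j})+\sum_{t=1}^h(1-Z_t)\rho_t,\qquad \rho_t:=\Delta_t-\mathbb E_t[\bar z_t(R_t)Y_{t+1}].\tag{3}$$
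At a reset, $\rho_t=y_t(S_t)-y_t(X_t)$. At a steered step, (2) gives $\rho_t=\mathbb E_r[(z_t-\bar z_t)g_t]+T_t$.

**Rollouts.** Given the real trajectory, each nonzero term of (3) has the form $w\,\mathbb E[U]$. Here $w$ is a known weight, and $U$ can be drawn with one rollout. There are three kinds of terms.

1. For $a\,y_t(x)$ with known coefficient $a$, take $w=|a|$. Let $U$ be $\operatorname{sgn}(a)$ times the value of $G$ on a hybrid from $x$.
2. For $(1-Z_t)\mathbb E_r[(z_t-\bar z_t)g_t]$, let $a_t=\mathbb E_r|z_t-\bar z_t|$ and $a_t'=a_t+\varepsilon_t/\sqrt h$. Take $w=(1-Z_t)a_t'$. Draw $r$ from $p_R$ reweighted by $|z_t-\bar z_t|$, and let
$$U=(a_t/a'_t)\operatorname{sgn}\big(z_t(r)-\bar z_t(r)\big)\,\Gamma_t(r).$$
3. For $(1-Z_t)T_t$, take $w=(1-Z_t)\varepsilon_t/\sqrt h$. Draw $r$ from $p_R$ reweighted by $\ell_t\kappa_t$, and let
$$U=\frac{\sqrt h\;\mathbb E_r[\ell_t\kappa_t]}{\varepsilon_t}\cdot\frac{\Gamma_t(r)-\Gamma'_t(r)}{\kappa_t(r)}.$$

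Let $W$ be the sum of the weights. Choose $m$ terms independently with probabilities $w/W$, and draw $U$ for each. **SteerCV** is the estimate $\tilde G=(W/m)\sum_{i=1}^mU_i$. Including the steering rule, it makes at most $(m+3)h$ simulator calls.

**Theorem 1.** *For every real system, simulator, steering rule, $\alpha\in[0,1]$ and $m\ge1$, we have $\mathbb E\tilde G=\nabla J$. If the mismatch is at most $D$, then*
$$\mathbb E|\tilde G-G^\circ|^2\lesssim\begin{cases}\alpha^2\big(h^3+\mathbb V[G^\circ]\big)+\dfrac{h^3}{m}\Big(1+\dfrac{D^2}{\alpha^2}\Big),&\alpha>0,\\[3mm] \dfrac{h^3}{m}(1+hD),&\alpha=0.\end{cases}$$

Since unbiasedness holds for every $\alpha$, the tolerance can be tuned on other trajectories.

### 4.3 SteerCV is Optimal

A *problem* consists of a policy, a cost and a steering rule, which are given to the estimator, together with real dynamics and a simulator, which are hidden. Let $\mathcal P(h,D,\nu)$ be the class of problems with horizon $h$, mismatch at most $D$, and $\mathbb V[G^\circ]\le\nu h^3$. Define
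$$\mathcal R=\inf_{\hat G}\ \sup_{\mathcal P(h,D,\nu)}\mathbb E|\hat G-\nabla J|^2 .$$
The infimum is over all randomized estimators that see $n$ independent on-policy real trajectories and make at most $n(m+3)h$ simulator calls. The calls may be adaptive and may use any states and actions. The estimator may be biased.

**Theorem 2.** *Let $h\ge4$, $n,m\ge1$, $0<D\le h$ and $0<\nu\le\min(1,D)$. Put*
$$\psi=\min\Big\{1,\ \frac{D}{\sqrt m},\ \frac{hD}{m}\Big\}.$$
*If $n\nu\ge\psi$, and in particular if $n\ge1/\nu$, then*
$$\mathcal R\asymp\frac{h^3}{n}\Big(\nu+\frac1m+\psi\Big).$$
*The upper bound holds for all $n$ and is attained by an unbiased estimator. The lower bound already holds for Gaussian policies with one parameter, deterministic simulators, and rules with $X_{t+1}=\hat d(S_t,A_t)$.*

The last sentence means that the lower bound applies when the benchmark $G^\circ$ is exactly the estimator of [3, 4]. By Proposition 1 and the bound $\mathbb V[G]\le h^3$, the restriction $\nu\le\min(1,D)$ loses only constants.

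For $D\ge1$ the theorem has three regimes.

| Budget | Order of $n\mathcal R/h^3$ | Optimal estimator |
|---|---|---|
| $m\le D^2$ | $1$ | plain Monte Carlo |
| $D^2\le m\le h^2$ | $\nu+D/\sqrt m$ | SteerCV with $\alpha^2=D/\sqrt m$ |
| $m\ge h^2$ | $\nu+hD/m$ | SteerCV with $\alpha=0$ |

## 5 Discussion

For a fixed mismatch, the number of rollouts needed for a given variance reduction stays bounded as the horizon grows. Both steering and blocking are used to achieve this. The guarantee for direct nested simulation becomes useful at $m\approx h^2$. Weighting each step separately lowers the threshold to $hD$, and blocking lowers it to $D^2$. For $h=10^4$ and $D=10$, these thresholds are $10^8$, $10^5$ and $10^2$, ignoring constants.

Theorem 2 also gives the worst-case worth of a simulator. If a real trajectory costs as much as $m_0$ rollouts, then $m\asymp m_0$ is an optimal use of a large total budget. The simulator gives more than a constant-factor saving exactly when $\nu\ll1$ and $m_0\gg1+D^2$.

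The results have limits. The steering rule is an input, and the real data are on-policy. The hard problems have no smoothness that a fitted critic could exploit, so structured classes may admit faster rates. We have not optimized constants or run experiments.

## Appendix A: Missing Proofs

### A.1 Proof of Proposition 1

Let $M_*=\max_t|M_t|$, $\Lambda=h+M_*$ and $\sigma_t^2=\mathbb E_t|I_t|^2$. The Doob and Burkholder inequalities in Hilbert space give $\mathbb EM_*^2\le4h$ and $\mathbb EM_*^4\lesssim h^2$. So $\mathbb E\Lambda^2\le10h^2$. Since $|Y_t|\le hM_*+h^{3/2}$, the estimator $G^\circ$ is square integrable.

The $I_t$ are martingale differences with sum $G-G^\circ$. Hence $\sum_t\mathbb E\sigma_t^2\le2h^3+2\mathbb V[G^\circ]$, and
$$\sum_t\mathbb E(\sigma_t+\Lambda)^2\le24h^3+4\mathbb V[G^\circ].\tag{4}$$

At a steered step, let $C_{\rm fut}\le h-t$ be the cost of the shared continuation. Then
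$$\Gamma_t-\Gamma'_t=(M_{t-1}+N)(c-c')+(N-N')(c'+C_{\rm fut}).$$
Combining this with (2), $\mathbb E_rz_t=0$ and Cauchy–Schwarz, we get
$$|\Gamma_t-\Gamma'_t|\le\Lambda\kappa_t,\qquad|\Delta_t|\le\varepsilon_t(\sigma_t+\Lambda).\tag{5}$$
The bounds (4) and (5) hold for every $D$.

If $D\le1/8$, there are no resets. Since $Y_1$ is constant, Cauchy–Schwarz gives
$$\mathbb V[G^\circ]\le\mathbb E|\Delta_{1:h}|^2\le D\big(24h^3+4\mathbb V[G^\circ]\big).$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 1

We first record some bounds. We have $|\bar z_t|\le2\alpha$, $\mathbb E_r\bar z_t=0$ and $\mathbb E_r\bar z_t^2\le\varepsilon_t^2$. By construction $|Z_t|\le\alpha$, so $|Z^{(j)}|\le5\alpha$. At steered steps,
$$\mathbb E_r(z_t-\bar z_t)^2\le\varepsilon_t^2,\qquad\text{and}\qquad a_t\le\varepsilon_t^2/\alpha\ \text{ if }\alpha>0.\tag{6}$$
For a heavy step, this follows from $\bar z_t=0$ and, when $\alpha>0$, from $\varepsilon_t>\alpha$. For a light step, $z_t-\bar z_t$ is the centered version of $z_t-[z_t]_\alpha$, whose absolute value is at most $\min\{|z_t|,z_t^2/(4\alpha)\}$.

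**Step 1: unbiasedness.** Let $\tau$ be the start of the block containing $t$, and put
$$\mu_t=Z_t^+(Y_{t+1}-Y_\tau)-Z_t(Y_t-Y_\tau)+(1-Z_t)\rho_t-\Delta_t .$$
The block index of $t$ is $\mathcal F_t$-measurable, and so are $Z_t$ and $Y_\tau$. Therefore
$$\mathbb E_t\mu_t=Z_t\Delta_t+(1-Z_t)\mathbb E_t[\bar z_t(R_t)Y_{t+1}]+(1-Z_t)\rho_t-\Delta_t=0.$$
Telescoping within blocks gives $\bar G-G^\circ=\mu_{1:h}$, so $\mathbb E\bar G=\nabla J$.

Given the real trajectory, $\tilde G$ has mean $\bar G$. It is always integrable, because the bounds below apply with $D=h$. Thus $\tilde G$ is unbiased, and
$$\mathbb E|\tilde G-G^\circ|^2=\mathbb E|\bar G-G^\circ|^2+\mathbb E|\tilde G-\bar G|^2 .$$

**Step 2: the blocking error.** Let $E_j$ be the sum of $\mu_t$ over block $j$. Since block membership is predictable, the $E_j$ are orthogonal. A heavy block has $E_j=0$. In particular, $\bar G=G^\circ$ when $\alpha=0$.

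For a light block, with all sums taken over that block,
$$E_j=Z^{(j)}\sum_t(I_t+\Delta_t)-\sum_t\Big(Z_t\Delta_t+(1-Z_t)\mathbb E_t[\bar z_t(R_t)I_t]\Big).$$
By (5), each term of the last sum has norm at most $3\varepsilon_t(\sigma_t+\Lambda)$. The block has $\sum_t\varepsilon_t^2\le\alpha^2$, so Cauchy–Schwarz gives
$$|E_j|\le5\alpha\Big|\sum_tI_t\Big|+8\alpha\Big(\sum_t(\sigma_t+\Lambda)^2\Big)^{1/2}.$$
By predictability again, the second moments of the block sums of $I_t$ add up to $\sum_{t=1}^h\mathbb E\sigma_t^2$. Squaring, summing over $j$ and using (4) yields
$$\mathbb E|\bar G-G^\circ|^2\lesssim\alpha^2\big(h^3+\mathbb V[G^\circ]\big).$$

**Step 3: the total weight.** Suppose $\alpha>0$. Call block $j$ *full* if $|Z^{(j)}|>\alpha$, and let $K_\alpha$ be the number of full blocks. At any stopping time $\tau$ that starts a block,
$$\mathbb E\Big[\sum_{j:\tau_j\ge\tau}(Z^{(j)})^2\Bigm|\mathcal F_\tau\Big]=\mathbb E\Big[\sum_{t\ge\tau}(1-Z_t)^2\,\mathbb E_r\bar z_t^2\Bigm|\mathcal F_\tau\Big]\le4D.$$
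Let $k_0=\lceil8D/\alpha^2\rceil$. By Markov's inequality, the conditional probability of $k_0$ further full blocks is at most $1/2$. Hence $\Pr(K_\alpha\ge ik_0)\le2^{-i}$, and $\|K_\alpha\|_4\lesssim1+D/\alpha^2$.

If a block is neither full nor last, then it and its successor together have $\sum\varepsilon_t^2\ge\alpha^2$. So there are at most $K_\alpha+1+2D/\alpha^2$ blocks, and each contributes weight at most $10\alpha$.

Resets contribute at most $2D$. By (6) and $\sum_t\varepsilon_t\le\sqrt{hD}$, terms of the second and third kinds contribute at most $2D/\alpha+4\sqrt D$. The term $Y_1$ contributes $1$. Therefore
$$\|W\|_4\lesssim1+D/\alpha .$$
When $\alpha=0$, we have instead $W\le1+3\sum_t\varepsilon_t\le1+3\sqrt{hD}$.

**Step 4: the rollout error.** We claim that, given the real trajectory, every draw satisfies $\mathbb E|U|^2\lesssim h^3+h^2M_*^2$.

For the first kind, this holds because $|G|\le\sum_k|M_k|$ on any trajectory and the fresh scores are martingale differences. For the third kind, (5) gives $|U|\le\sqrt h\,\Lambda$.

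For the second kind, $\Gamma_t(r)$ has second moment $\lesssim h^3+h^2M_*^2+h^2|N|^2$, where $N$ is the score at $(S_t,r)$. By (6) and $\mathbb E_r|N|^4\le1$, the last part contributes to $\mathbb E|U|^2$ at most a constant times
$$\frac{h^2}{a'_t}\,\mathbb E_r\big[|z_t-\bar z_t|\,|N|^2\big]\le\frac{h^2\varepsilon_t}{a'_t}\le h^{5/2}.$$
This proves the claim. Cauchy–Schwarz and $\mathbb EM_*^4\lesssim h^2$ now give
$$\mathbb E|\tilde G-\bar G|^2\lesssim\frac1m\mathbb E\big[W^2(h^3+h^2M_*^2)\big]\lesssim\frac{h^3}{m}\|W\|_4^2 .$$
Steps 2 and 3 complete the proof. ∎

### A.3 Proof of Theorem 2

For the upper bound, average $n$ independent copies of one estimator. Use $G$ if $m<D^2$. Use SteerCV with $\alpha^2=D/\sqrt m$ if $D^2\le m\le h^2$, and with $\alpha=0$ if $m>h^2$. The bound $\mathbb V[G]\le h^3$ and Theorem 1 give the stated rate.

For the lower bound, we treat the terms $\nu$, $1/m$ and $\psi$ separately, in one family of problems. The last term needs a lemma.

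**Lemma 1.** *Let $Q_j=\zeta_{1:j}$ for $0\le j\le H$, where the $\zeta_j$ are independent signs with mean $p\in[0,1)$. Let $1\le L\le\sqrt H$. There are $f_0=0,f_1,\dots,f_H$, determined by the walk, such that*
$$\max_j|Q_j-f_j|\le4L,\qquad\mathbb E\sum_{j=1}^H(f_j-f_{j-1})^2\lesssim\frac H{L^2}+Hp^2 .$$

*Proof.* Extend the walk indefinitely and let $\bar Q_j=Q_j-pj$. Put $t_0=0$, and let $t_i$ be the first later time at which $|\bar Q_{t_i}-\bar Q_{t_{i-1}}|\ge L$. Each such move has size at most $L+2\le3L$. Let $\bar f$ interpolate $\bar Q$ linearly between those $t_i$ that are at most $H$, and keep it constant afterwards. Then $|\bar Q_j-\bar f_j|\le4L$.

The durations $t_i-t_{i-1}$ are independent copies of $t_1$. Hoeffding's maximal inequality gives $\Pr(t_1\le k)\le2e^{-L^2/(2k)}$, so
$$\mathbb E[1/t_1]\le\int_0^\infty2e^{-L^2x/2}\,dx=4/L^2 .$$
By orthogonality of martingale increments, the expected number of moves completed by time $H$ is at most $\mathbb E\bar Q_H^2/L^2\le H/L^2$. Therefore
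$$\mathbb E\sum_j(\bar f_j-\bar f_{j-1})^2\le\sum_{i\ge1}\Pr(t_{i-1}\le H)\,9L^2\,\mathbb E[1/t_1]\le36\Big(1+\frac H{L^2}\Big).$$
Take $f_j=\bar f_j+pj$. ∎

#### The family of problems

Let $H=\lfloor(h-1)/3\rfloor\ge h/6$. Let $K$ be an integer that tends to infinity while all other parameters stay fixed. Actions are pairs $(a^1,a^2)$, and the noise is standard Gaussian in $\mathbb R^2$. The gradient is taken at the scalar parameter $\theta=0$. An episode has three phases, and the cost is zero outside the third.

- **Tree ($H+1$ steps).** A state is a node together with a real *offset* $w$. The episode starts at the root with offset $0$, and the action equals the noise. Each internal node has $2K$ children, indexed by a label $e\in\{\pm1\}$ and by one of $K$ intervals of equal Gaussian measure. The next node has label $\operatorname{sgn}(a^1+w)$ and the interval containing $a^2$. Each leaf has depth $H+1$ and carries a hidden bit $b\in\{\pm1\}$.
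- **Corridor ($H$ steps).** Each leaf is the first cell of a private chain of $H$ cells. Here the action is the noise plus $(\theta/2,0)$, and the state records the running sum $\Sigma$ of the $a^1$.
- **Payment ($H$ steps).** On leaving the last cell, the state records $b\operatorname{sgn}\Sigma$. Each of the next $H$ steps costs $(1+b\operatorname{sgn}\Sigma)/2$.

The simulator always outputs offset $0$. The real dynamics differ only in that they may attach nonzero offsets to nodes of depth $1,\dots,H$.

Nodes and cells other than the root appear in the state only through names drawn independently and uniformly from $[0,1]$. Any other name leads to a cost-free absorbing state.

The steering rule shifts the first noise coordinate by the offset $w$ of $S_t$. This gives $X_{t+1}=\hat d(S_t,A_t)$ and $\kappa_t=0$. For $w^2\le1/2$, it gives $\varepsilon_t^2=e^{w^2}-1\le2w^2$. For $0\le u\le1$, define
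$$p(u)=\mathbb E\operatorname{sgn}(R_t^1+u)\in[u/2,u].$$

The score is $R_t^1/2$ in the corridor and zero elsewhere, so the moment assumption holds. At a leaf,
$$\nabla\hat v=\tfrac H4\,b\,\mathbb E|\Sigma|=\gamma b,\qquad\gamma:=H^{3/2}/\sqrt{8\pi}.$$
Thus $\nabla J$ is $\gamma$ times the mean bit reached by a real trajectory.

For an internal node, let $\bar b^{\pm}$ be the average bit below its children with label $\pm$. If $S_t$ is this node with offset $w$, then
$$\Delta_t=\gamma\,p(|w|)\operatorname{sgn}(w)\,(\bar b^+-\bar b^-)/2.\tag{7}$$
After the tree phase, $\Delta_t=0$.

#### Reduction to testing

Almost surely, an estimator never guesses a valid name that it has not seen. So it needs $H$ calls to read the bit of a leaf that no real trajectory reached. It therefore reads at most
$$n+n(m+3)h/H\le25nm$$
bits. The simulator depends only on the names and the bits. Hence the estimator can be emulated by a procedure that is given all names and the real trajectories without their payment states, and that adaptively reads at most $25nm$ bits.

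For each $\chi\in\{\pm1\}$ we will specify a prior on problems. For some $\eta>0$, the two priors will have the following properties as $K\to\infty$.

- **(i)** With probability at least $0.99-o(1)$, the problem lies in $\mathcal P(h,D,\nu)$ and $\chi\nabla J\ge\gamma\eta/2$.
- **(ii)** The two laws of the estimator's output are within total variation $1/2+o(1)$.

By (ii), for uniform $\chi$ we have $\chi\hat G\le0$ with probability at least $1/4-o(1)$. Together with (i), this gives
$$\mathcal R\ge\gamma^2\eta^2/20\gtrsim h^3\eta^2 .$$
By Pinsker's inequality, (ii) follows from a Kullback–Leibler divergence of at most $1/2$. We will use the fact that two signs with means $\mu,\mu'\in[-\frac12,\frac12]$ have divergence at most $\frac43(\mu-\mu')^2$.

#### The term $\nu$

Let each bit equal the label of the leaf's ancestor at depth $2$. Let $u^2=\nu/2$. In each real episode, the offset at depth $1$ is $u$ times an independent sign with mean $\chi/(4\sqrt n)$. All other offsets vanish.

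The mismatch is at most $\nu\le D$, and (7) gives $\mathbb V[G^\circ]\le\gamma^2u^2\le\nu h^3$. So (i) holds with $\eta=p(u)/(4\sqrt n)$. The simulator does not depend on $\chi$, and the real data have divergence at most $1/3$. Hence $\mathcal R\gtrsim h^3\nu/n$.

#### The term $1/m$

Let all offsets vanish. Let the bits be independent with mean $\chi\eta$, where $\eta=1/(20\sqrt{nm})$. The mismatch and $\mathbb V[G^\circ]$ are zero, and (i) follows from the law of large numbers. The divergence is at most $25nm\cdot\frac43(2\eta)^2=1/3$. Hence $\mathcal R\gtrsim h^3/(nm)$.

#### The term $\psi$

Let $u^2=D/(2h)$ and $p=p(u)$, so that $D/48\le Hp^2\le D$. For a small universal constant $\lambda\le0.01$, set
$$\beta^2=\frac{\lambda}{n\,(H\sqrt m+m+H^2p^2)}.$$
Then
$$H\beta^2\le\lambda,\qquad\lambda\psi/n\lesssim(Hp\beta)^2\le\lambda\psi/n.\tag{8}$$

Give every node $x$ an independent uniform sign $\delta(x)$ and an independent $\xi(x)\sim\mathcal N(0,1/H)$. At depths $1,\dots,H$, the real offset is $\chi u\delta(x)$. The mismatch is then at most $2Hu^2\le D$.

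Define a phase $P$ by $P=0$ at depth $1$ and
$$P(x')=P(x)+\beta\delta(x)e+\xi(x')$$
for a child $x'$ of $x$ with label $e$. Given the phases, the leaf bits are independent with means $\frac12\sin P$.

**The gradient.** Along a real trajectory, let $\zeta_j$ be the sign of the offset at depth $j$ times the label of the next node. The $\zeta_j$ are independent signs with mean $p$. Write $Q_j=\zeta_{1:j}$, and let $\xi_j$ be the value of $\xi$ at the visited node of depth $j+1$. The phase at that node is $\chi\beta Q_j+\xi_{1:j}$.

Averaged over the prior, the bit reached therefore has mean $\chi\eta$, where
$$\eta=\tfrac12\exp(-\tfrac12)\operatorname{Im}(\cos\beta+\mathrm ip\sin\beta)^H .$$
The complex power has modulus at least $1-H\beta^2/2\ge1/2$. Its argument is $H\arctan(p\tan\beta)\in[Hp\beta/2,\,2Hp\beta]\subset[0,1]$. So $\eta\ge Hp\beta/30$, and (8) gives $\eta^2\gtrsim\lambda\psi/n$.

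The subtrees of the root are independent and identically distributed. Hence $\nabla J/\gamma$ is an average of $2K$ independent bounded variables, and it tends in probability to $\chi\eta$.

**The ideal variance.** Condition on a real path down to a node $x$ of depth between $1$ and $H$, and on $\delta$ and $\xi$ along that path. Each of $\bar b^\pm$ is an average of $K$ independent variables in $[-1,1]$. Their means differ by at most $\beta$, because $\frac12\sin$ is $\frac12$-Lipschitz. So $\|\bar b^+-\bar b^-\|_2\le\beta+2K^{-1/2}$.

By (7), (8) and $n\nu\ge\psi$, for large $K$,
$$\mathbb E_{\rm prior}\mathbb V[G^\circ]\le\gamma^2(Hp\beta)^2\le\lambda\nu h^3 .$$
Markov's inequality now completes the proof of (i).

**The divergence.** The $n$ real trajectories enter distinct children of the root with probability $1-o(1)$, independently of the problem. Condition on this event.

Apply Lemma 1 to the walk $Q$ of each trajectory, with $L^2=\max(1,H/\sqrt m)$, and define
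$$\tilde\xi_j=\xi_j+\chi\beta(f_j-f_{j-1}).$$
Give the emulating procedure the following side information $\mathcal I$:

- all names, and the real trajectories without their payment states;
- $\delta$ and $\xi$ at every unvisited node;
- the variables $\tilde\xi_j$ of every real trajectory.

The law of the first two items does not depend on $\chi$, because the visited offsets have independent uniform signs. Given those items, the $\tilde\xi_j$ are independent Gaussians with means $\chi\beta(f_j-f_{j-1})$ and variance $1/H$. So the two laws of $\mathcal I$ have divergence
$$2n\beta^2H\,\mathbb E\sum_j(f_j-f_{j-1})^2\lesssim n\beta^2\big(H^2/L^2+H^2p^2\big).\tag{9}$$

It remains to bound the information in the bits. The phase of a visited node of depth $j+1$ is
$$\tilde\xi_{1:j}+\chi\beta(Q_j-f_j).$$
At a visited node $x$ of depth at most $H$, the sign $\delta(x)$ is $\chi$ times the observed sign of the offset. So a step off the real path adds $\pm\chi\beta$, with a known sign, plus a quantity contained in $\mathcal I$. All later increments are determined by $\mathcal I$, as are all phases below unvisited children of the root.

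Consequently, every leaf has phase $P_0+\chi\beta P_1$, where $P_0$ and $P_1$ are functions of $\mathcal I$ and $|P_1|\le4L+1\le5L$. Given $\mathcal I$, the bits are independent under each hypothesis, and the two means of any bit differ by at most $5\beta L$. This holds for every leaf, however the leaves are chosen. By the chain rule, the adaptive reads add divergence at most
$$25nm\cdot\tfrac43(5\beta L)^2\lesssim n\beta^2mL^2.\tag{10}$$

We have $H^2/L^2\le H\sqrt m$ and $mL^2\le m+H\sqrt m$. So (9) and (10) sum to at most a universal constant times
$$n\beta^2\,(H\sqrt m+m+H^2p^2)=\lambda .$$
For small enough $\lambda$, property (ii) holds, and $\mathcal R\gtrsim h^3\psi/n$.

The largest of the three lower bounds is at least a third of their sum, which proves the theorem. ∎
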